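# Variance of Sudoku Sampling: Finite Perimeter Suffices for Most Sample Sizes, and $C^{1,1/2}$ Is the Hölder Threshold for All Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of the volume of a subset of the unit cube, in dimension $s\ge2$, by extended Latin hypercube (Sudoku) sampling with $N=n^s$ points. The known variance bound $O(N^{-1-1/s})$ in general dimension requires the set to be a Lipschitz subgraph in every coordinate direction. We prove this bound for every set of finite perimeter and all but a proportion $\varepsilon$ of the values of $n$, with a constant proportional to the perimeter and to $\varepsilon^{-2}$. On average over all $n$, the worst-case loss is a factor of exact order $\log\log N$. For sets at positive distance from the faces of the cube, the bound cannot hold on average unless the perimeter is finite. For finite Boolean combinations of $C^{1,\beta}$ domains, the variance is $O(N^{-1-\min(1,2\beta)/s})$ for all $n$, and this exponent is optimal.

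## 1 INTRODUCTION

In particle simulations of coagulation or of Markov chains, a time step can be written as the integral of an indicator function over $I^s:=[0,1)^s$. Plain Monte Carlo (MC) evaluates such an integral with a variance of order $N^{-1}$. Drawing one point independently in each of $N=n^s$ congruent subcubes lowers this to $O(N^{-1-1/s})$ for regular sets (El Haddad, Fakhereddine, and Lécot 2013). In a simulation it is also useful that each particle be selected exactly once, which is the case if the points form a Latin hypercube.

El Haddad, Fakhereddine, Lécot, Soucemarianadin, and Tembely (2011) analyzed a sample with both properties, now called a Sudoku sample. For $s=3$, their Proposition 1 bounds the variance by $(c+2+6(c+2)^2)N^{-4/3}$, provided that the set is the subgraph of a $c$-Lipschitz function in each coordinate direction. They expected this hypothesis to be stronger than necessary. Under the same hypothesis, El Haddad, Fakhereddine, Lécot, and Venkiteswaran (2013) obtained the bound
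$$\Big(\frac{c+2}{4}+2s(c+2)^2\Big)N^{-1-1/s}\tag{1}$$
in dimension $s$; see also Fakhereddine, El Haddad, and Lécot (2016). El Haddad, El Maalouf, Lécot, and L'Ecuyer (2020) obtained the order $N^{-3/2}$ when two-dimensional samples drive Markov chains.

The aim of this paper is to determine how much regularity the order $N^{-1-1/s}$ requires. The difficulty is that the points in a row of subcubes share almost the same offset. They act as a shifted rectangle rule, which can resonate with the boundary of the set.

Several earlier ideas are relevant. He (2026) shows, for other designs and smooth integrands, that the way permutations are shared can change convergence rates. Janáček and Jirák (2019) treat sets of finite perimeter with a randomly rotated periodic grid; here no rotation is available. Avoiding resonance by varying the number of points goes back to Bakhvalov; see Kritzer, Kuo, Nuyens, and Ullrich (2019) and Goda, Kazashi, and Suzuki (2022).

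In Section 2 we compute the variance. In Section 3 we prove the main result: finite perimeter gives the order $N^{-1-1/s}$ for most $n$ (Proposition 1). We then find the worst-case average over all $n$ (Proposition 2) and prove a converse for sets away from the faces of the cube (Proposition 3). In Section 4 we show that the order $N^{-1-1/s}$ holds for all $n$ on every $C^{1,\beta}$ domain if and only if $\beta\ge1/2$ (Propositions 4 and 5).

## 2 SUDOKU SAMPLING FOR INTEGRATION

Let $s,n\ge2$, $N:=n^s$ and $M:=n^{s-1}$. We write $\hat x_i$ for the vector $x$ without its $i$th coordinate. Let $\sigma_1,\dots,\sigma_s$ be uniform random bijections $\{1,\dots,n\}^{s-1}\to\{1,\dots,M\}$ and let $U^i_\ell$ be uniform on $I$, all these variables being independent. For $\ell\in\{1,\dots,n\}^s$, the point $V_\ell$ has coordinates
$$V_{\ell,i}:=\frac{\ell_i-1}{n}+\frac{\sigma_i(\hat\ell_i)-1+U^i_\ell}{N}.$$
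It is uniform on $I_\ell:=\prod_i[(\ell_i-1)/n,\ell_i/n)$, and the $N$ points form a Latin hypercube. For real $g\in L^2(I^s)$, the estimator $Y_n(g):=N^{-1}\sum_\ell g(V_\ell)$ of $\int g$ is unbiased. We put
$$v_n(g):=N^{1+1/s}\operatorname{Var}Y_n(g),\qquad \bar v_K(g):=\frac1K\sum_{2\le n\le K}v_n(g),$$
where $K$ is an integer.

Functions on $I^s$ are extended periodically, $\|\cdot\|$ is the $L^2$ norm, and $\Delta^i_hg(x):=g(x+he_i)-g(x)$. The positive constants $C,c$ may change from line to line. We denote by $\operatorname{Per}(A)$ the total variation of $1_A$ in $\mathbb R^s$, which is the surface area when the boundary is smooth. The characterization of bounded variation by translations (Ambrosio, Fusco, and Pallara 2000, Chapter 3) gives, for $A\subset I^s$ and $h>0$,
$$\|\Delta_h^i1_A\|^2\le h\operatorname{Per}(A).\tag{2}$$
If $A\subset[\delta,1-\delta]^s$ with $\delta>0$, it also gives
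$$\operatorname{Per}(A)\le\sum_i\liminf_{h\downarrow0}h^{-1}\|\Delta^i_h1_A\|^2.\tag{3}$$

We use three averaging operators in the variable $x_i$:

- $P_i$ averages over the intervals $[(k-1)/n,k/n)$;
- $Q_i$ averages over the intervals $[(k-1)/N,k/N)$;
- $R_i$ averages over the $n$ shifts by multiples of $1/n$.

These are commuting orthogonal projections, which depend on $n$. Let $P,Q,R$ be their products over $i$. For $\alpha\subset\{1,\dots,s\}$, put
$$\Pi_\alpha:=\prod_{i\in\alpha}(1-P_i)\prod_{i\notin\alpha}P_i,\qquad g_\alpha:=Q\Pi_\alpha g.$$
We abbreviate the index $\{i\}$ to $i$. The following decomposition is of the kind used by Owen (1997) for scrambled nets.

**Lemma 1** *Let $q:=-1/(M-1)$. For $\#\alpha=r\ge1$, let*
$$\Gamma_\alpha:=1-rq^{r-1}(1-q)-q^r+nq^{r-1}(1-q)\sum_{i\in\alpha}R_i+Nq^rR.$$
*Then*
$$N\operatorname{Var}Y_n(g)=\|(1-Q)g\|^2+\sum_{\alpha\ne\emptyset}\langle g_\alpha,\Gamma_\alpha g_\alpha\rangle,$$
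*and every term is nonnegative.*

*Proof.* Given the bijections, the points are independent and uniform in cubes of side $1/N$. Hence the conditional mean of $Y_n(g)$ is $Y_n(Qg)$, and the expected conditional variance is $N^{-1}\|(1-Q)g\|^2$.

We have $Qg=Pg+\sum_{\alpha\neq\emptyset}g_\alpha$, and $Y_n(Pg)$ is constant. On $I_\ell$, the function $g_\alpha$ is a function $\varphi_{\ell,\alpha}(m)$ of the index $m\in\{1,\dots,M\}^s$ of the small cube. It depends only on the $m_i$ with $i\in\alpha$, and it has mean zero in each of them.

Conditioning a centered function of $\sigma_i(\hat\ell'_i)$ on $\sigma_i(\hat\ell_i)$ gives the same function of $\sigma_i(\hat\ell_i)$, multiplied by $1$ if $\hat\ell_i=\hat\ell_i'$ and by $q$ otherwise. By independence over $i$, terms with different $\alpha$ are uncorrelated, and
$$E[g_\alpha(V_\ell)g_\alpha(V_{\ell'})]=\Gamma_\alpha(\ell,\ell')\,M^{-s}\sum_m\varphi_{\ell,\alpha}(m)\varphi_{\ell',\alpha}(m).$$
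Here $\Gamma_\alpha(\ell,\ell')$ equals $1$ if $\ell=\ell'$. It equals $q^{r-1}$ if $\ell,\ell'$ differ in exactly one coordinate and that coordinate is in $\alpha$, and it equals $q^r$ otherwise.

The operator $nR_i$ acts on the index $\ell$ by the matrix $1\{\hat\ell_i=\hat\ell_i'\}$, and $NR$ acts by the matrix of ones. So $\Gamma_\alpha(\ell,\ell')$ is the matrix of $\Gamma_\alpha$, and $N\operatorname{Var}Y_n(g_\alpha)=\langle g_\alpha,\Gamma_\alpha g_\alpha\rangle$. ∎

The operators $\Gamma_\alpha$ have the following properties.

- **(G1)** $\Gamma_i=\frac N{M-1}(R_i-R)$, and $n\le \frac N{M-1}\le2n$.
- **(G2)** If $s=2$, then $\Gamma_{\{1,2\}}=\big(\frac n{n-1}\big)^2(1-R_1)(1-R_2)$.
- **(G3)** If $s\ge3$ and $\#\alpha\ge2$, the off-diagonal row sums give $\|\Gamma_\alpha-1\|\le\frac{s(n-1)}{M-1}+\frac{N-1}{(M-1)^2}$. Both fractions are at most $1$ and tend to $0$ as $n\to\infty$.

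In particular, $\|\Gamma_\alpha\|\le4$ whenever $\#\alpha\ge2$. Define the seminorms $T_{i,n}(g):=n\|R_i\Pi_ig\|$. Lemma 1 yields
$$v_n(g)\le4n\|(1-P)g\|^2+2\sum_iT_{i,n}(g)^2,\tag{4}$$
$$v_n(g)\ge n^2\|(R_1-R)g_1\|^2.\tag{5}$$
Writing the variance on an interval as half the mean squared difference, we also get
$$\|(1-P)g\|^2\le\sum_i\|(1-P_i)g\|^2,\qquad\|(1-P_i)g\|^2\le n\int_0^{1/n}\|\Delta_h^ig\|^2dh.\tag{6}$$
By (2) and (6), the first term of (4) is bounded for a set of finite perimeter. Any resonance is therefore carried by the $T_{i,n}$.

## 3 SETS OF FINITE PERIMETER

We shall discard the integers that have many small divisors. Let $\tau(n):=\sum_{d\mid n}(1+\log d)^{-2}$. Since $\sum_{d\ge1} d^{-1}(1+\log d)^{-2}\le2$, we have $\sum_{n\le K}\tau(n)\le2K$, and so
$$\#\{n\le K:\tau(n)>\theta\}\le2K/\theta.\tag{7}$$

**Proposition 1** *Let $0<\gamma\le1$, and let $g\in L^2(I^s)$ satisfy $\|\Delta_h^ig\|^2\le Bh^\gamma$ for all $i$ and all $h>0$. There is $C=C(s,\gamma)$ such that, for $\theta\ge1$ and $K\ge2$,*
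$$\sum_{2\le n\le K,\ \tau(n)\le\theta}N^{1+\gamma/s}\operatorname{Var}Y_n(g)\le C\theta BK.\tag{8}$$
*In particular, if $A\subset I^s$ has finite perimeter and $0<\varepsilon<1$, then for every $K$,*
$$\operatorname{Var}Y_n(1_A)\le\frac{C(s)\operatorname{Per}(A)}{\varepsilon^2N^{1+1/s}}\tag{9}$$
*for all but at most $\varepsilon K$ of the integers $2\le n\le K$.*

*Proof.* Let $c_i(m)\in L^2(I^{s-1})$ be the $m$th Fourier coefficient of $g$ in the variable $x_i$. The operator $R_i(1-P_i)$ keeps exactly the frequencies in $n\mathbb Z\setminus\{0\}$. Hence
$$T_{i,n}(g)^2\le n^2\sum_{k\ne0}\|c_i(nk)\|^2.$$
Parseval's identity gives
$$\|\Delta^i_hg\|^2=\sum_m4\sin^2(\pi mh)\|c_i(m)\|^2.\tag{10}$$
For $|m|\ge X>0$, the mean of $4\sin^2(\pi mh)$ over $0\le h\le1/X$ is at least $1$. Therefore $\sum_{|m|\ge X}\|c_i(m)\|^2\le BX^{-\gamma}$.

Let $H\ge2$, and let $\mathcal N$ be a set of integers in $(H/2,H]$. For $j\ge0$, let $D_j$ be the largest number of elements of $\mathcal N$ that divide a single integer $m\in(2^{j-1}H,2^jH]$. The preceding bounds give
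$$\sum_{n\in\mathcal N}T_{i,n}(g)^2\le2BH^{2-\gamma}\sum_{j\ge0}2^{-\gamma j}D_j.\tag{11}$$

Let $d(m,x)$ be the number of divisors of $m$ not exceeding $x$. Passing from $n$ to $m/n$, we see that an integer $m\le2^jH$ has at most $d(m,2^{j+1})$ divisors in $\mathcal N$.

Now take $\mathcal N=\{n\in(H/2,H]:\tau(n)\le\theta\}$ and $x=2^{j+1}$. Suppose that $m\le 2^jH$ has a divisor $n_0\in\mathcal N$, and write $m=n_0k_0$, so that $k_0<x$. Every divisor of $m$ not exceeding $x$ is the product of a divisor of $n_0$ not exceeding $x$ and a divisor of $k_0$. By the definition of $\tau$, we have $d(n_0,x)\le\theta(1+\log x)^2$. By the classical divisor bound, $k_0$ has $O(x^{\gamma/4})$ divisors. Consequently
$$D_j\le C\theta2^{\gamma j/2},$$
and the right side of (11) is at most $C\theta BH^{2-\gamma}$.

The summand in (8) is $n^{\gamma-1}v_n(g)$. By (4) and (6), its sum over $\mathcal N$ is at most $C\theta BH$. Adding these bounds for $H=K,K/2,K/4,\dots$, as long as $H\ge2$, proves (8).

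For (9), take $\gamma=1$, $B=\operatorname{Per}(A)$ and $\theta=4/\varepsilon$. By (7), at most $\varepsilon K/2$ integers are discarded. By (8) and Markov's inequality, (9) fails for at most $\varepsilon K/2$ of the others. ∎

Proposition 1 also applies to fractal boundaries: its hypothesis holds for $1_A$ if the $h$-neighborhood of $\partial A$ has volume $O(h^\gamma)$ as $h\to0$.

The exceptional values of $n$ in (9) depend on $A$, but one does not need to know them. Draw $n$ uniformly from $\{K/2<n\le K:\tau(n)\le8\}$, a set with at least $K/4$ elements by (7), and then draw the sample. The resulting estimator is unbiased and uses at most $K^s$ points. By (8), its variance is at most
$$C(s)\operatorname{Per}(A)\,(K^s)^{-1-1/s}$$
for every set of finite perimeter and every $K\ge2$.

If no integer is discarded, a small factor is lost. It comes from sums of squared greatest common divisors, as in the work of Gál (1949).

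**Proposition 2** *(a) For $K\ge16$ and $A\subset I^s$ of finite perimeter,*
$$\bar v_K(1_A)\le C(s)\operatorname{Per}(A)\log\log K.$$
*(b) There is $c>0$ such that, for every large $K$, some $A\subset I^s$ with $\operatorname{Per}(A)\le s+1$ satisfies $\bar v_K(1_A)\ge c\log\log K$.*

*Proof.* (a) Let $\Psi(x,y)$ count the positive integers up to $x$ with no prime factor above $y$. We use the bound
$$\Psi(x,y)\le Cx^{1-1/(2\log y)}\qquad(x\ge1,\ y\ge2).$$
This is Theorem III.5.1 of Tenenbaum (2015) for $x\ge y$, and it is trivial for $x<y$.

Apply (11) with $\gamma=1$ to all the integers of $(H/2,H]$, where $H\le K$. Suppose that $m\le2^jH$ has $\nu$ distinct prime factors. The product of the first $\nu$ primes is at most $m$. By Chebyshev's estimate, these primes are at most $y_j:=C_0(j+\log K)$, for an absolute constant $C_0\ge2$.

Replacing the prime factors of $m$, in order, by the first $\nu$ primes is injective on the divisors of $m$ and does not increase them. Hence $D_j\le\Psi(2^{j+1},y_j)$, and
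$$\sum_j2^{-j}D_j\le C\sum_{j\ge0}\exp(-cj/\log y_j).$$
The terms with $j\le\log K$ contribute $O(\log\log K)$, and the others contribute $O(1)$. We conclude by (4), (6) and summation over $H$, as before.

(b) Let $z$ be the largest prime such that the product $L$ of the odd primes up to $z$ is at most $K/30$. Chebyshev's estimates give $z\ge c\log K$. Let $Z$ be the set of $t\in I$ such that the fractional part of $Lt$ is below $1/2$, and put
$$A:=Z\times[0,1/L)\times I^{s-2}.$$
This is a union of $L$ boxes, with total perimeter $3+(s-2)/L$.

Let $n\ge13L$ be odd and let $d:=\gcd(n,L)$. For $g=1_A$, the function $(R_1-R)g_1$ is the product of
$$R_1(1-P_1)Q_11_Z(x_1)\quad\text{and}\quad P_21_{[0,1/L)}(x_2)-1/L.$$
The squared norm of the second factor is at least $1/L-1/n-1/L^2\ge1/(2L)$.

Since $n/d$ is odd, the Fourier coefficient of $1_Z$ at $nL/d$ has modulus $d/(\pi n)$. Applying $Q_1$ changes it by at most $\|Q_11_Z-1_Z\|_{L^1}\le2L/N\le1/(2\pi n)$. The frequency $nL/d$ is a multiple of $n$, so the first factor has norm at least $d/(2\pi n)$. By (5),
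$$v_n(1_A)\ge\frac{\gcd(n,L)^2}{8\pi^2L}.$$

The odd numbers among $2L$ consecutive integers represent each residue modulo $L$ once. Over them, Mertens' estimate gives
$$\sum\gcd(n,L)^2=\prod_{p\mid L}(p^2+p-1)\ge cL^2\log z.$$
The interval $[13L,K]$ contains at least $K/(4L)$ disjoint blocks of this kind, which proves (b). ∎

We now show that the perimeter is also a lower bound.

**Proposition 3** *Let $0<\delta<1/2$ and let $A\subset[\delta,1-\delta]^s$ be measurable. Then*
$$\operatorname{Per}(A)\le C(s,\delta)\limsup_{K\to\infty}\bar v_K(1_A).$$
*In particular, if the variance is $O(N^{-1-1/s})$, then $A$ has finite perimeter. If it is $o(N^{-1-1/s})$, then $A$ is a null set.*

*Proof.* We combine information from many grids, as in inverse theorems for splines (DeVore and Lorentz 1993, Chapter 12). Write $g=1_A$ and $P^{(i)}:=\prod_{j\ne i}P_j$. Throughout, $i\ne j$, and $n,K$ are large in terms of $s$ and $\delta$.

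*Step 1.* We claim that
$$n^2\|P^{(i)}c_i(n)\|^2+n\|(1-P_i)(1-P_j)g\|^2\le Cv_n(g).\tag{12}$$
Suppose that $\varphi$ vanishes for $x_j\in I\setminus[\delta/2,1-\delta/2]$. At most $(1-\delta/2)n$ of the $n$ shifts of a given $x_j$ fall in $[\delta/2,1-\delta/2]$. The Cauchy–Schwarz inequality then gives
$$\|(1-R_j)\varphi\|^2\ge(\delta/2)\|\varphi\|^2.$$
Every $g_\alpha$ has this support property, and $R_i$ preserves it. Since $R_i-R\ge(1-R_j)R_i$, Lemma 1 and (G1)–(G3) give
$$n\|(1-Q)g\|^2+n^2\|R_ig_i\|^2+n\sum_{\#\alpha\ge2}\|g_\alpha\|^2\le Cv_n(g).$$
This bounds the second term of (12).

For the first term, take the $n$th Fourier coefficient in $x_i$ of
$$P^{(i)}g=Pg+g_i+P^{(i)}(1-Q)g.$$
The coefficient of $Pg$ is zero, and that of $g_i$ has norm at most $\|R_ig_i\|$. The last function has mean zero in $x_i$ on each grid interval of length $1/N$, where the exponential varies by at most $2\pi/M$. Its coefficient therefore has norm at most $(2\pi/M)\|(1-Q)g\|$. As $M\ge n$, (12) follows.

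*Step 2.* We claim that
$$\|\Delta^i_t\Delta^j_hg\|^2\le C\bar v_K(g)/K\qquad(0\le t,h\le2/K).\tag{13}$$
By telescoping, we may assume that $t,h\le1/(16K)$. Fix $x\in I^s$ with $\Delta^i_t\Delta^j_hg(x)\ne0$. Then $x_i,x_j\in[\delta/2,1-\delta/2]$.

Call $n$ *admissible* for $x$ if $K/40<n<K$ and neither $[x_i,x_i+t]$ nor $[x_j,x_j+h]$ contains a multiple of $1/n$. To count these integers, put, for $|n|<K$,
$$a_n:=\frac{K-|n|}{K^2},\qquad w_n:=(1-\cos2\pi nx_i)(1-\cos2\pi nx_j)\in[0,4].$$
The Fejér kernel $\Phi(z):=\sum_na_n\cos2\pi nz=(\sin\pi Kz)^2/(K\sin\pi z)^2$ is nonnegative, and $\sum_na_n=1$. Hence
$$\sum_na_nw_n=1-\Phi(x_i)-\Phi(x_j)+\tfrac12\Phi(x_i+x_j)+\tfrac12\Phi(x_i-x_j)\ge1-\frac2{(K\delta)^2}\ge\frac34.$$
The terms with $|n|\le K/40$ contribute at most $1/4$. For the other terms with $|n|$ not admissible, $w_n\le2(1-\cos(\pi/8))<1/4$. Since $a_nw_n\le4/K$, at least $K/32$ integers are admissible.

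For admissible $n$, the mixed difference at $x$ annihilates the ranges of $P_i$ and $P_j$. So it is unchanged when $g$ is replaced by $(1-P_i)(1-P_j)g$. Averaging over admissible $n$ and integrating in $x$, we obtain
$$\|\Delta^i_t\Delta^j_hg\|^2\le\frac{32}K\sum_{K/40<n<K}16\,\|(1-P_i)(1-P_j)g\|^2.$$
Now (12) gives (13).

*Step 3.* For $K/2<n\le K$, we use (12), and (6) applied to $c_i(n)$, to get
$$\|c_i(n)\|^2\le\frac{Cv_n(g)}{K^2}+\sum_{j\ne i}K\int_0^{2/K}\|\Delta_h^jc_i(n)\|^2dh.$$
By (10), with $t=1/(2K)$,
$$\sum_{K/2<n\le K}\|\Delta^j_hc_i(n)\|^2\le\|\Delta^i_t\Delta^j_hg\|^2.$$
Together with (13), this shows that $\sum_{K/2<n\le K}\|c_i(n)\|^2\le C\bar v_K(g)/K$.

Suppose that $\limsup\bar v_K(g)<\Lambda<\infty$. Since $g$ is real, for all large $k$ we have
$$\sum_{2^{k-1}<|m|\le2^k}\|c_i(m)\|^2\le C\Lambda2^{-k}.$$
Inserting this in (10) gives $\|\Delta^i_hg\|^2\le C\Lambda h+O(h^2)$, and (3) completes the proof. ∎

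Some restriction on $A$ is needed here. The cylinder $\bigcup_{k\ge1}[4^{-k},2\cdot4^{-k})\times I^{s-1}$ has infinite perimeter, yet the Latin hypercube property gives it a variance $O(N^{-2}\log N)$.

## 4 BOUNDS FOR EVERY SAMPLE SIZE

For $0<\beta\le1$, a *$C^{1,\beta}$ domain* is a set $\{F<0\}\subset\mathbb R^s$, where $F$ is $C^1$ and its gradient is locally $\beta$-Hölder and nonzero on $\{F=0\}$.

**Proposition 4** *(a) Let $A\subset I^s$ be measurable. Suppose that, for each $i$, its section by the line $\hat x_i=w$ is a union of at most $k_i(w)$ intervals, where $k_i\in L^2(I^{s-1})$ is integer valued. Then, for all $n\ge2$,*
$$\operatorname{Var}Y_n(1_A)\le\frac92\sum_i\|k_i\|^2\,N^{-1-1/s}.$$
*(b) Let $A=A'\cap I^s$, where $A'$ is formed from finitely many $C^{1,\beta}$ domains by unions, intersections and complements. Then, for all $n\ge2$,*
$$\operatorname{Var}Y_n(1_A)\le C(A)\,N^{-1-\min(1,2\beta)/s}.$$

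Part (a) is elementary and serves as a tool. With $k_i=1$, it contains (1), with the smaller constant $9s/2$. In part (b), no transversality is assumed, and a line may cross the boundary infinitely often.

Fix $i$ and write $t=x_i$, $w=\hat x_i$. Put
$$\rho(\xi,w):=\sum_{k=0}^{n-1}g\Big(\frac{k+\xi}n,w\Big)-n\int_0^1g(t,w)\,dt.$$
With $S$ running over the $M$ grid cubes of side $1/n$ in $I^{s-1}$, the definition of $T_{i,n}$ reads
$$T_{i,n}(g)^2=M\int_0^1\sum_S\Big(\int_S\rho(\xi,w)\,dw\Big)^2d\xi.\tag{14}$$

*Proof of (a).* One interval contributes to $\rho(\cdot,w)$ a centered function with values in an interval of length $1$. Its norm is thus at most $1/2$. By (14) and the Cauchy–Schwarz inequality,
$$T_{i,n}(1_A)\le\|k_i\|/2.\tag{15}$$
Also $\|\Delta_h^i1_A\|^2\le2h\int k_i\le2h\|k_i\|^2$. Apply (4) and (6). ∎

For (b) we need two lemmas. Let $2\le p<\infty$. For $\varphi$ defined on a compact interval, $\operatorname{var}_p\varphi$ is the supremum of $(\sum_k|\varphi(t_k)-\varphi(t_{k-1})|^p)^{1/p}$ over increasing finite sequences. Let $|f|_p$ be the infimum of $\sup|\varphi|+\operatorname{var}_p\varphi$ over all $\varphi$ of which $f$ is a primitive. This is a seminorm.

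Composition in this class was studied by Bourdaud, Lanza de Cristoforis, and Sickel (2006). We include a proof of the special case that we use.

**Lemma 2** *If $f_+:=\max(f,0)$, then $|f_+|_p\le3|f|_p$.*

*Proof.* If $f$ is a primitive of $\varphi$, then $f_+$ is a primitive of $\psi:=\varphi1_{\{f>0\}}$. In a variation sum for $\psi$, the increments with both ends in $\{f>0\}$ contribute at most $(\operatorname{var}_p\varphi)^p$.

Every other nonzero increment has exactly one end in a component $O$ of $\{f>0\}$, and is at most $\sup_O|\varphi|$ in modulus. Each component occurs at most twice in this way. For all but at most two components, $f$ vanishes at both ends of $O$. Then $\int_O\varphi=0$, so $\sup_O|\varphi|\le\operatorname{osc}_O\varphi$. Hence
$$(\operatorname{var}_p\psi)^p\le3(\operatorname{var}_p\varphi)^p+4\sup|\varphi|^p,$$
which gives the claim. ∎

**Lemma 3** *Let $\omega$ be a unit vector of $\mathbb R^{s-1}$, and write $w=z+y\omega$ with $z\perp\omega$. Let $\Omega\subset I^{s-1}$ be a box, and let*
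$$G=\{(t,w):w\in\Omega,\ t\in J(z),\ y<f(t,z)\}$$
*be a Borel set. Suppose that each $J(z)\subset I$ is an interval, possibly empty, on whose closure $|f(\cdot,z)|_p<\Lambda$. Then $T_{i,n}(1_G)^2\le C(s,\Lambda)\,n^{1-2/p}$.*

*Proof.* Let $r_S(\xi,z)$ be the integral of $\rho(\xi,z+y\omega)$ over the interval $\{y:z+y\omega\in S\cap\Omega\}$. The projection of $S$ on $\omega^\perp$ has measure at most $Cn^{2-s}$. By (14) and the Cauchy–Schwarz inequality,
$$T_{i,n}(1_G)^2\le Cn\int_0^1\!\!\int\sum_Sr_S(\xi,z)^2\,dz\,d\xi.$$
Here $z$ runs over a bounded set, and the integral in $z$ is absent if $s=2$. It suffices to show that $\sum_Sr_S^2\le Cn^{-2/p}$ for fixed $z$ and $0<\xi<1$.

The interval of integration is nonempty for at most $Cn$ cubes $S$. For such a cube, let $y_0\le y_1$ be its endpoints, and put
$$H(t):=(f(t,z)-y_0)_+-(f(t,z)-y_1)_+.$$
Then $0\le H\le\sqrt s/n$. By Lemma 2, $H$ is a primitive of some $\varphi$ with $\operatorname{var}_p\varphi\le6\Lambda$. Moreover,
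$$r_S=\sum_k(1_{J(z)}H)\Big(\frac{k+\xi}n\Big)-n\int_{J(z)}H.$$

On a cell $O_k:=[k/n,(k+1)/n]$ contained in $J(z)$, comparison of $H$ with its chord gives
$$H\Big(\frac{k+\xi}n\Big)-n\int_{O_k}H=\Big(\xi-\frac12\Big)\Big(H\Big(\frac{k+1}n\Big)-H\Big(\frac kn\Big)\Big)+\zeta_k.$$
Here $|\zeta_k|\le(2/n)\operatorname{osc}_{O_k}\varphi$, and $\zeta_k=0$ if $H$ is constant on $O_k$. The first terms telescope to $O(1/n)$. There are at most two partial cells, and they also contribute $O(1/n)$.

Let $b_S\le n$ be the number of cells $O_k\subset J(z)$ on which $H$ is not constant. Hölder's inequality gives
$$|r_S|\le Cn^{-1}\big(1+b_S^{1-1/p}\big).$$
If $O_k$ is counted in $b_S$, then the segment $z+f(O_k,z)\omega$ meets $S$. This segment has length at most $\Lambda/n$, so it meets at most $C$ cubes. Thus $\sum_Sb_S\le Cn$, and
$$\sum_Sr_S^2\le Cn^{-2}\Big(n+n^{1-2/p}\sum_Sb_S\Big)\le Cn^{-2/p}.\qquad∎$$

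*Proof of Proposition 4(b).* We may assume that $\beta\le1/2$, and we put $p=1/\beta$. The set $A$ has finite perimeter. By (2), (4) and (6), it suffices to prove $T_{i,n}(1_A)^2=O(n^{1-2\beta})$ for each $i$. This property is preserved by finite linear combinations, so we may assume that $A'=\bigcap_a\{F_a<0\}$.

We construct below a neighborhood $W$ of each $x^0\in[0,1]^s$. By compactness, $I^s$ splits into finitely many boxes $J_0\times\Omega$, each with closure in some $W$. It is enough to treat one box.

Functions $F_a$ that do not vanish at $x^0$ have constant sign near $x^0$ and can be discarded. Call a remaining index *flat* if $\partial_tF_a(x^0)=0$, and *steep* otherwise. Choose a unit vector $\omega\in\mathbb R^{s-1}$ with $\omega\cdot\nabla_wF_a(x^0)\ne0$ for all flat $a$, and use the coordinates $(t,y,z)$ of Lemma 3.

By the implicit function theorem, there is a product neighborhood $W$ in which each flat domain is $\{y<f_a(t,z)\}$ or $\{y>f_a(t,z)\}$. The $f_a$ are $C^{1,\beta}$, their graphs lie in $W$, and $\partial_tf_a$ vanishes at the base point. We shrink $W$ so that, for each steep $a$, the derivative $\partial_tF_a$ has constant sign, and
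$$\inf_W|\partial_tF_a|>\sup_W|\partial_yF_a|\cdot\sup|\partial_tf_b|\quad\text{for all flat }b.\tag{16}$$

Almost everywhere, $1_{\{y>f_a\}}=1-1_{\{y<f_a\}}$. Expanding the product of indicators leaves sets of the form
$$G_0=\{w\in\Omega,\ t\in J_1(w),\ y<f(t,z)\},$$
where $f$ is the minimum of some of the $f_a$ and
$$J_1(w):=\{t\in J_0:F_a(t,y,z)<0\text{ for all steep }a\}.$$
The set $J_1(w)$ is an interval. If no $f_a$ occurs, the condition on $y$ is absent and (15) applies. Otherwise, Lemma 2 and the identity $\min(f_a,f_b)=f_a-(f_a-f_b)_+$ show that $|f(\cdot,z)|_p$ is bounded uniformly in $z$.

By (16), $t\mapsto F_a(t,f(t,z),z)$ is monotone for steep $a$. Hence
$$J(z):=\{t\in J_0:F_a(t,f(t,z),z)<0\text{ for all steep }a\}$$
is an interval. Let $G$ be the corresponding set of Lemma 3.

Fix $w\in\Omega$. If $f(t,z)=y$, then $t\in J_1(w)$ if and only if $t\in J(z)$. So $f(\cdot,z)-y$ has constant sign on each component of $J_1(w)\setminus J(z)$ and of $J(z)\setminus J_1(w)$. The sections of $G_0\setminus G$ and $G\setminus G_0$ therefore consist of at most two intervals each. By (15), $T_{i,n}(1_{G_0}-1_G)\le2$, and Lemma 3 completes the proof. ∎

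For $\beta\ge1/2$, the exponent is optimal by Proposition 3, applied to a small ball. It is also optimal below this threshold. We write $C^{1,0}$ for $C^1$.

**Proposition 5** *Let $0\le\beta<1/2$, let $\mathcal S$ be an infinite set of positive integers, and let $0<\varepsilon_n\to0$. There is $f\in C^{1,\beta}(\mathbb R)$ such that $A:=\{x\in I^s:x_2<f(x_1)\}$ satisfies*
$$\operatorname{Var}Y_n(1_A)\ge\varepsilon_nN^{-1-2\beta/s}$$
*for infinitely many $n\in\mathcal S$.*

*Proof.* Consider the seminorm $[g]_n:=(n^{2\beta-1}v_n(g))^{1/2}$. Since $\operatorname{Var}Y_n(g)\le\|g\|^2$, we have $[g]_n\le n^s\|g\|$.

We shall choose $n_1<n_2<\cdots$ in $\mathcal S$, with $n_k\ge2^{k+4}$. Let $J_k\subset[2^{-k},2^{1-k}]$ be an interval of length $|J_k|\ge2^{-k-1}$ whose endpoints are multiples of $1/n_k$. Put
$$a_k:=2^{-k}n_k^{-1-\beta},\qquad f_k(t):=a_k\sin^2(\pi n_kt)1_{J_k}(t),\qquad f:=\frac12+\sum_{k\ge1}f_k.$$
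The $C^{1,\beta}$ norm of $f_k$ is $O(2^{-k})$, so $f\in C^{1,\beta}$. The set $A$ is the disjoint union of $A_0:=\{x_2<1/2\}$ and the sets $A_k:=\{1/2\le x_2<1/2+f_k(x_1)\}$.

Take $n=n_k$ and $g=1_{A_k}$. As $a_k\le1/(2n)$, the interval $[1/2,1/2+a_k)$ lies in one grid interval $Z$ of length $1/n$. Averaging $g$ in $x_2$ gives $nf_k(x_1)1_Z(x_2)$, and so
$$(R_1-R)g_1=-\tfrac12na_k|J_k|\;Q_1\cos(2\pi nx_1)\;\big(1_Z(x_2)-1/n\big).$$
We have $\|Q_1\cos(2\pi nx_1)\|\ge2^{-1/2}-2\pi/M\ge1/2$ and $\|1_Z-1/n\|^2\ge1/(2n)$. By (5), $v_n(g)\ge n(na_k|J_k|)^2/32$. Consequently
$$[1_{A_k}]_{n_k}\ge3\eta_k,\qquad\eta_k:=4^{-k}/36.$$

Choose $n_k$ inductively, so large that

- $\varepsilon_{n_k}\le\eta_k^2$;
- $n_j^s\,a_k^{1/2}\le2^{-k}\eta_j$ for all $1\le j<k$;
- $[1_{A_0\cup\dots\cup A_{k-1}}]_{n_k}\le\eta_k$.

The last condition can be met by Proposition 4(a), because $2\beta<1$. Since $A_l$ has volume at most $a_l$, the second condition gives $[1_{\bigcup_{l>k}A_l}]_{n_k}\le\eta_k$. By the triangle inequality, $[1_A]_{n_k}\ge\eta_k\ge\varepsilon_{n_k}^{1/2}$ for every $k$. ∎

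With $\beta=0$, we obtain a $C^1$ subgraph for which the gain over the MC order $N^{-1}$ is arbitrarily slow along a subsequence. For the same set, independent stratified points have variance $N^{-1}\|(1-P)1_A\|^2=O(N^{-1-1/s})$.

Since $\mathcal S$ is arbitrary, no fixed infinite sequence of sample sizes gives the order $N^{-1-1/s}$ for all sets of finite perimeter. The exceptional set in (9) is therefore unavoidable, and it must depend on $A$.

## 5 CONCLUSION

Sudoku sampling has variance $O(N^{-1-1/s})$ on every set of finite perimeter, once an arbitrarily small proportion of the values of $n$ is excluded or $n$ is suitably randomized. For sets away from the faces of the cube, finite perimeter is necessary for this order to hold on average over $n$. For $C^{1,\beta}$ domains, the order is guaranteed at every sample size exactly when $\beta\ge1/2$.

We have not obtained a geometric characterization of the individual sets for which the order holds at every $n$. Our results concern a single quadrature, and they do not address the accumulation of variance over the time steps of a coagulation simulation.
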